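\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Minimax multiple shrinkage estimation\\ beyond superharmonic marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the estimation of a $d$-variate normal mean with identity covariance, a prior with a superharmonic marginal yields minimax multiple shrinkage estimators for every choice of targets and weights. We ask whether the converse holds. Let $m_v$ be the marginal that the prior would have under sampling variance $v$. We show that the converse is false for the actual marginal $m_1$ but true for $m_2$: if all two-target estimators are minimax, then $m_2$ is superharmonic. The constant $2$ cannot be lowered in any dimension $d\ge3$. In the other direction we weaken Stein's superharmonic condition. For every prior, superharmonicity of $m_v$ at $v=1+1/(12d+1)$ already gives minimaxity for all targets and weights. For priors with a wide normal factor, such as rescaled priors, $v$ may be taken close to $2$. Counterexamples show that $v=2$ itself is not sufficient, and that no fixed $v>1$ is sufficient for all priors in all dimensions.
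\end{abstract}

\section{Introduction}

Let $X\sim N_d(\theta,I_d)$ with $d\ge3$, and let an estimator $\delta$ of $\theta\in\R^d$ be judged by its quadratic risk
\[
R(\theta,\delta)=\E_\theta\|\delta(X)-\theta\|^2 .
\]
The maximum likelihood estimator $X$ has constant risk $d$, and $\delta$ is minimax exactly when its risk never exceeds $d$. James and Stein \cite{JS} showed that a minimax estimator can have much smaller risk near a chosen target. Stein \cite{Stein} later gave a general source of such estimators: a formal Bayes rule is minimax if its marginal density, or only the square root of that density, is superharmonic. See \cite{FSW2018} for the many constructions based on these two conditions.

When several targets are plausible, one may place a copy of a prior at each of them and mix the copies. George \cite{George} showed that if the prior has a superharmonic marginal, then the resulting multiple shrinkage estimator is minimax whatever the targets and weights. Such a prior cannot be proper \cite{FSW1998}. Recently Bhagwat, Strawderman and George \cite{BSG} constructed proper Bayes minimax multiple shrinkage estimators from square-root superharmonic marginals. Their prior has to be adjusted to the targets, by a rescaling proportional to the largest squared distance between them, and their simulations indicate that minimaxity can fail without the adjustment.

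This raises the question of which priors need no adjustment. Call a prior \emph{mixture minimax} if it yields a minimax multiple shrinkage estimator for all targets and weights. Must a mixture minimax prior have a superharmonic marginal?

In this paper we show that the answer is no, but that it becomes yes when the sampling variance is doubled. Write $m_v$ for the marginal of the prior under $N_d(\theta,vI_d)$. Superharmonicity of $m_v$ becomes a weaker requirement as $v$ increases, and the condition of Stein and George is the case $v=1$. With no symmetry or regularity assumptions on the prior $\pi$, we prove that
\begin{equation}\label{chain}
m_{1+1/(12d+1)}\text{ superharmonic}\ \Longrightarrow\ \pi\text{ mixture minimax}\ \Longrightarrow\ m_2\text{ superharmonic}.
\end{equation}
The constant $2$ is best possible in every dimension. Indeed, for priors having $N_d(0,(a-1)I_d)$ as a convolution factor, which include the rescaled priors of \cite{BSG}, the variance on the left can be raised to $1+a/(a+12d)$. For unrestricted priors, on the other hand, the best variance on the left tends to $1$ as $d\to\infty$.

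The first implication appears to be new even for a single target. It cannot be obtained by showing that the unbiased estimate of the risk difference is nowhere positive, which is the method of \cite{Stein,George,FSW1998,FSW2025,BSG}, because that estimate does take positive values for some of our estimators. That the pointwise method can miss true risk comparisons is known from other problems \cite{Brown1988,SS}. Marginals at varying $v$ were used for predictive density estimation in \cite{GLX}, where the variances involved are at most the sampling variance.

Section \ref{sec:prelim} collects bounds on marginals and their derivatives. In Section \ref{sec:nec} we prove the necessary condition (Theorem \ref{thm:nec}), and in Section \ref{sec:suff} the sufficient conditions (Theorems \ref{thm:suff} and \ref{thm:flat}). In Section \ref{sec:ex} we show that the amount of rescaling used in \cite{BSG} has the right order, and we use normal variance mixtures to prove that the constant $2$ is sharp (Theorem \ref{thm:sharp}). Finally, Section \ref{sec:counter} gives two counterexamples that limit any further weakening of the sufficient conditions.

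\section{Bayes shrinkage estimation at different variances}\label{sec:prelim}

Let $\phi_v$ be the $N_d(0,vI_d)$ density, with $\phi_0$ the unit mass at $0$, and let $Z\sim N_d(0,I_d)$. A \emph{prior} is a nonzero measure $\pi$ on $\R^d$, proper or not, whose marginal $m=\pi*\phi_1$ is everywhere finite. Put $m_v=\pi*\phi_v$ for $v>0$. If $m_v$ is everywhere finite, it is smooth and may be differentiated under the integral sign. We call it superharmonic if in addition $\nabla^2m_v\le0$, where $\nabla^2$ is the Laplacian.

The posterior mean is $\delta_\pi(x)=x+g(x)$ with $g=\nabla m/m$ \cite{Brown1971}. Stein's unbiased estimate of the risk difference \cite{Stein} is
\begin{equation}\label{sure}
\hat\Delta[m]=\frac{2\nabla^2m}{m}-\|g\|^2=2\dv g+\|g\|^2=\frac{\nabla^2m}{m}+\dv g .
\end{equation}
It satisfies $R(\theta,\delta_\pi)-d=\E_\theta\hat\Delta[m](X)$ whenever $g$ is bounded and $\E_\theta|\dv g|<\infty$, as will always be the case below.

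Given targets $\theta_1,\dots,\theta_k$, not necessarily distinct, and positive weights $w_i$ with sum one, the multiple shrinkage estimator generated by $\pi$ is
\begin{equation}\label{mult}
\delta_*(x)=x+\frac{\nabla m_*(x)}{m_*(x)},\qquad m_*(x)=\sum_{i=1}^k w_i\,m(x-\theta_i).
\end{equation}
Thus $\pi$ is mixture minimax when every estimator (\ref{mult}) is minimax.

Let
\[
Q_t(x)=\frac1{m_t(x)}\int\|\theta-x\|^2\phi_t(x-\theta)\,\pi(d\theta).
\]
Differentiation and Jensen's inequality give
\begin{equation}\label{Q}
\frac{\nabla^2m_t}{m_t}=\frac{Q_t}{t^2}-\frac dt,\qquad
\frac{\|\nabla m_t\|^2}{m_t^2}\le\frac{Q_t}{t^2}.
\end{equation}

\begin{lemma}\label{lem:super}
If $m_v$ is superharmonic, then $Q_t\le dv$ for $0<t\le v$, and $m_t$ is superharmonic for $t\ge v$.
\end{lemma}

\begin{proof}
By (\ref{Q}), $Q_v\le dv$. For $t<v$ the ratio $\phi_v(x-\theta)/\phi_t(x-\theta)$ increases with $\|\theta-x\|^2$, so $Q_t\le Q_v$. By (\ref{Q}) again, $\log m_v$ is Lipschitz and $\nabla^2m_v/m_v$ is bounded. Hence for $t>v$ the function $m_t=m_v*\phi_{t-v}$ is finite and $\nabla^2m_t=(\nabla^2m_v)*\phi_{t-v}\le0$.
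\end{proof}

Minimaxity gives similar control. The link between bounded risk and bounded $g$ is due to Brown \cite{Brown1971}, and we include a short proof of the form we need.

\begin{lemma}\label{lem:reg}
If $\delta_\pi$ is minimax, then $\|g\|\le3d$, every $m_v$ is finite, and every partial derivative of $m$, of any order, is bounded in absolute value by a constant multiple of $m$.
\end{lemma}

\begin{proof}
Since $\delta_\pi$ is the gradient of the convex function $\log m(x)+\|x\|^2/2$, we have $\{\delta_\pi(x+Z)-\delta_\pi(x)\}^\top Z\ge0$. Therefore
\[
g(x)^\top Z\le\|\delta_\pi(x+Z)-x\|\,\|Z\|.
\]
The positive part of the left side has mean at least $\|g(x)\|/3$. The right side has mean at most $\{R(x,\delta_\pi)\,d\}^{1/2}\le d$. Hence $\|g\|\le3d$ and $m(x+z)\le e^{3d\|z\|}m(x)$. It follows that each $m_v$ is finite and that $m_2/m$ is bounded. Finally, each partial derivative of $\phi_1$ is bounded by a multiple of $\phi_2$, so the corresponding derivative of $m$ is bounded by a multiple of $m_2$.
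\end{proof}

\section{A necessary condition for minimax multiple shrinkage}\label{sec:nec}

The marginal of a minimax estimator is nearly constant on some large regions. By choosing the second target suitably, we can place such a region over the first target. The first component then acts as a small perturbation of a flat prior, and the risk can be linearized.

\begin{lemma}\label{lem:two}
Suppose that $\delta_\pi$ is minimax, $0\le\tau\le1$, and $\nabla^2m_{1+\tau}(\theta)>0$ for some $\theta$. Then there is a two-target marginal $m_*$ in (\ref{mult}) with
\begin{equation}\label{positive}
\E\,\hat\Delta[m_*](\theta+\sqrt\tau Z)>0 .
\end{equation}
\end{lemma}

\begin{proof}
For $T>1$, average the inequality $R(y,\delta_\pi)\le d$ over $y\sim N_d(0,(T-1)I_d)$. With $X\sim N_d(0,TI_d)$, (\ref{sure}) and integration by parts give
\[
\frac2T\,\E\,X^\top g(X)+\E\|g(X)\|^2\le0 .
\]
By the Cauchy--Schwarz inequality, $\E\|g(X)\|^2\le4d/T$. Letting $T\to\infty$, we find points $y_n$ with $\E\|g(y_n+Z)\|^2\to0$.

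Put $b_n(x)=m(x+y_n)/m(y_n)$. By Lemma \ref{lem:reg}, $|\log b_n(x)|\le3d\|x\|$, and each derivative of $b_n$ is bounded on compact sets uniformly in $n$. Along a subsequence, $b_n$ therefore converges locally uniformly, together with its first two derivatives. The limit equals $1$ at the origin, and its gradient vanishes by Fatou's lemma. So the limit is the constant $1$.

For $\epsilon>0$, the function $b_n+\epsilon m$ is a multiple of a marginal (\ref{mult}) with targets $-y_n$ and $0$. The functions $\hat\Delta[b_n+\epsilon m]$ are uniformly bounded by Lemma \ref{lem:reg}, and along the subsequence they converge pointwise to
\[
\hat\Delta[1+\epsilon m]=\epsilon\left\{\frac{2\nabla^2m}{1+\epsilon m}-\frac{\epsilon\|\nabla m\|^2}{(1+\epsilon m)^2}\right\}.
\]
The expression in braces is bounded by a fixed multiple of $m$ and tends to $2\nabla^2m$ as $\epsilon\to0$. Its expectation at $\theta+\sqrt\tau Z$ thus tends to $2\nabla^2m_{1+\tau}(\theta)>0$. Choosing first $\epsilon$ small and then $n$ large gives (\ref{positive}).
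\end{proof}

When $\tau=1$, the left side of (\ref{positive}) is $R(\theta,\delta_*)-d$. Since $\delta_\pi$ is itself of the form (\ref{mult}), with coinciding targets, we obtain the necessary condition.

\begin{theorem}\label{thm:nec}
If every estimator (\ref{mult}) with $k=2$ is minimax, then $m_2$ is superharmonic.
\end{theorem}

For the monotone shrinkage functions considered in \cite{BSG}, this settles the question completely.

\begin{corollary}\label{cor:tail}
No proper prior is mixture minimax. If $\delta_\pi(x)=x-r(\|x\|^2)x/\|x\|^2$ with $r$ nonnegative and nondecreasing, then $\pi$ is mixture minimax if and only if $\sup r\le d-2$.
\end{corollary}

\begin{proof}
By the minimum principle, a positive superharmonic function on $\R^d$ is at least $c\|x\|^{2-d}$ on $\|x\|\ge1$ for some $c>0$. In particular it is not integrable, which gives the first claim. If $\sup r>d-2$, then $m(x)=O(\|x\|^{-b})$ for some $b>d-2$. The same bound holds for $m_2=m*\phi_1$, which is therefore not superharmonic. If $\sup r\le d-2$, then with $t=\|x\|^2$ we have $\nabla^2m/m=r(r-d+2)/t-2r'\le0$, and George's theorem applies.
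\end{proof}

\section{Sufficient conditions for minimax multiple shrinkage}\label{sec:suff}

Write $u=-\nabla^2m$, so that $\hat\Delta[m]=-2u/m-\|g\|^2$. Superharmonicity of $m_v$ with $v>1$ says only that certain normal averages of $u$ are nonnegative. Averages of $u/m$ may still be negative, because $u$ and $1/m$ can be negatively correlated. The next lemma gives conditions under which the term $\|g\|^2$, which the classical argument discards, pays for this correlation.

We use the Gaussian Poincar\'e inequality, $\operatorname{Var}f(X)\le\eta\,\E\|\nabla f(X)\|^2$ for $X\sim N_d(y,\eta I_d)$. Applying it to the exponential of a Lipschitz function is a device from the theory of concentration of measure \cite{AS,BL}.

\begin{lemma}\label{lem:key}
Let $X\sim N_d(y,\eta I_d)$, and let $A,\ell>0$ satisfy $\frac52A\eta+2\ell\le1$. Suppose that $\sqrt\eta\,\|g\|\le\ell$ everywhere, that $u(X)$ is square integrable, and that, with all functions evaluated at $X$,
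\begin{equation}\label{moment}
\E u\ge0,\qquad \E u^2\le A\{\E u\;\E m+|\Cov(u,m)|\}.
\end{equation}
Then $\E\,\hat\Delta[m](X)\le0$.
\end{lemma}

\begin{proof}
Multiply $m$ by a constant so that $\E m=1$. Put
\[
G=(\E\|g\|^2)^{1/2},\qquad b=\frac{\sqrt\eta\,G}{1-\ell}\le\frac{\ell}{1-\ell}<1,\qquad \mu=\E(1/m).
\]
For $f=m$ and for $f=1/m$ we have $\|\nabla f\|=\|g\|f$, and $f$ grows at most exponentially. Writing $f=\E f+(f-\E f)$ and using the Poincar\'e and triangle inequalities,
\[
\sd(f)\le\sqrt\eta\,\{\E(\|g\|^2f^2)\}^{1/2}\le\sqrt\eta\,G\,\E f+\ell\,\sd(f).
\]
Hence $\sd(m)\le b$ and $\sd(1/m)\le b\mu$. Since $1=\mu+\Cov(m,1/m)\ge\mu(1-b^2)$,
\begin{equation}\label{mub}
\mu b^2\le\frac{b^2}{1-b^2}\le\frac{\eta G^2}{1-2\ell}.
\end{equation}

Let $\bar u=\E u$. By (\ref{moment}), $\sd(u)^2\le A\bar u+Ab\,\sd(u)$, and so $\sd(u)\le\sqrt{A\bar u}+Ab$. Therefore
\[
\E(u/m)\ge\mu\{\bar u-b\,\sd(u)\}\ge\mu\{\bar u-b\sqrt{A\bar u}-Ab^2\}\ge-\tfrac54A\mu b^2 .
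\]
Together with (\ref{mub}), this gives
\[
\E\,\hat\Delta[m]=-2\,\E(u/m)-G^2\le\left\{\frac{5A\eta}{2(1-2\ell)}-1\right\}G^2\le0 . \qedhere
\]
\end{proof}

To verify (\ref{moment}) we pair two nonnegative functions. One comes from superharmonicity at a larger variance, and the other from the positivity of the prior at a smaller variance.

\begin{lemma}\label{lem:pair}
Let $m=\nu*\phi_a$ for a prior $\nu$ and some $a\ge1$, and suppose that $m*\phi_s$ is superharmonic. Let $\eta>0$ and $0<\sigma<a$ satisfy $1/\eta+1/\sigma=1/s$. Then for every $y$ and $X\sim N_d(y,\eta I_d)$,
\[
\E u\ge0,\qquad \E u^2\le\frac{d}{a-\sigma}\,\E(um).
\]
\end{lemma}

\begin{proof}
Put $A=d/(a-\sigma)$, $f=\nu*\phi_{a-\sigma}$ and $w=Af+\nabla^2f$. Applied to $\nu$, (\ref{Q}) shows that $w\ge0$. Together with Lemma \ref{lem:super}, it also shows that $w$, $m$ and $u$ grow at most exponentially, so all the expectations below exist.

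Let $Y=X+\sqrt\sigma Z$ with $Z$ independent of $X$. Given $Y$, the vector $X$ is normal with covariance $sI_d$. Since $u*\phi_s=-\nabla^2(m*\phi_s)\ge0$, it follows that $\E\{u(X)\mid Y\}\ge0$. In particular $\E u\ge0$. Moreover $\E\{w(Y)\mid X\}=Am(X)-u(X)$, so
\[
\E\{u(Am-u)\}=\E\{u(X)w(Y)\}=\E\big[w(Y)\,\E\{u(X)\mid Y\}\big]\ge0 . \qedhere
\]
\end{proof}

These two lemmas yield our main sufficient condition. The case $a=1$ places no restriction on the form of the prior.

\begin{theorem}\label{thm:suff}
Let $\pi=\nu*\phi_{a-1}$ for a measure $\nu$ and some $a\ge1$. If $m_v$ is superharmonic for
\[
v=1+\frac{a}{a+12d},
\]
then $\pi$ is mixture minimax. In particular, every prior for which $m_{1+1/(12d+1)}$ is superharmonic is mixture minimax.
\end{theorem}

\begin{proof}
The hypothesis is preserved by translations and by positive linear combinations. It is therefore enough to show that $\delta_\pi$ is minimax. Put
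\[
s=\frac a{a+12d},\qquad \sigma=\frac a3,\qquad \eta=\frac a{a+12d-3}.
\]
Then $1/\eta+1/\sigma=1/s$ and $\eta<1$. Since $d\ge3$, we also have $\eta\le a/(11d)$ and $s\le a/36$.

By Lemma \ref{lem:pair}, (\ref{moment}) holds for every $y$ with $A=3d/(2a)$, and $A\eta\le3/22$. By Lemma \ref{lem:super} and (\ref{Q}), applied to $\nu$,
\[
\eta\|g\|^2\le\frac{\eta\,d(a+s)}{a^2}\le\frac1{11}\cdot\frac{37}{36}<\frac1{10}.
\]
Since $15/44+2/\sqrt{10}<1$, Lemma \ref{lem:key} gives $\hat\Delta[m]*\phi_\eta\le0$ everywhere. Convolving with $\phi_{1-\eta}$, we obtain $R(\theta,\delta_\pi)-d=(\hat\Delta[m]*\phi_1)(\theta)\le0$.
\end{proof}

As in \cite{George}, the components need not be translates of one another. The proof shows that any finite mixture of priors satisfying the hypothesis with the same $a$ has a minimax Bayes rule.

The normal factor in Theorem \ref{thm:suff} serves to flatten the marginal. Adding a uniform component has a similar effect, and then a strict form of the necessary condition $\nabla^2m_2\le0$ is already sufficient.

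\begin{theorem}\label{thm:flat}
Suppose that, for some positive constants $L$ and $C$, we have $\|\nabla m\|\le L$ and
\begin{equation}\label{strict}
\E_\theta\{\nabla^2m(X)\}^2\le-C\,\nabla^2m_2(\theta)\quad\text{for all }\theta .
\end{equation}
Then $\pi(d\theta)+c\,d\theta$ is mixture minimax for every $c\ge\frac52C+2L$.
\end{theorem}

\begin{proof}
A mixture of translates of this prior has marginal $c+m_*$, and $\|\nabla\log(c+m_*)\|\le L/c$. Let $u_*=-\nabla^2m_*$. Condition (\ref{strict}) reads $\E_\theta u^2\le C\,\E_\theta u$, so by convexity of the square,
\[
0\le\E_\theta u_*^2\le C\,\E_\theta u_*\le\frac Cc\,\E_\theta u_*\;\E_\theta(c+m_*).
\]
Apply Lemma \ref{lem:key} with $\eta=1$, $A=C/c$ and $\ell=L/c$.
\end{proof}

\section{Rescaled marginals and normal variance mixture priors}\label{sec:ex}

The rescaling of \cite{BSG} replaces $m$ by $m^{(a)}(x)=a^{-d/2}m(x/\sqrt a)$ with $a\ge1$. This is the marginal of $\pi^{(a)}=\nu*\phi_{a-1}$, where $\nu$ is the image of $\pi$ under $\theta\mapsto\sqrt a\,\theta$. For suitable proper priors, it is proved in \cite{BSG} that the estimators (\ref{mult}) built from $m^{(a)}$ are minimax for all weights, provided $a$ is at least a constant times $D=\max\|\theta_i-\theta_j\|^2$. Part (ii) below shows that this order of growth cannot be reduced. Part (i) is an exact converse of George's theorem for the whole rescaled family.

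\begin{corollary}\label{cor:scale}
Let $\delta_\pi$ be minimax.
\begin{enumerate}
\item[(i)] The priors $\pi^{(a)}$, $a\ge1$, are all mixture minimax if and only if $m$ is superharmonic.
\item[(ii)] If $\pi$ is proper, there is $D_0<\infty$ such that, for every $a\ge1$, some two-target estimator generated by $\pi^{(a)}$ with $\|\theta_1-\theta_2\|^2\le aD_0$ is not minimax.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) If $m$ is superharmonic, so is every $m^{(a)}$. For the converse, note that $(m^{(a)}*\phi_1)(x)=a^{-d/2}m_{1+1/a}(x/\sqrt a)$. Theorem \ref{thm:nec} therefore gives $\E\,\nabla^2m(x+Z/\sqrt a)\le0$ for all $x$ and $a$. Let $a\to\infty$, using Lemma \ref{lem:reg} for dominated convergence.

(ii) For each $\tau\in[0,1]$ the function $m_{1+\tau}$ is positive and integrable, so it is not superharmonic. Lemma \ref{lem:two} gives $m_*$ and $\theta$ satisfying (\ref{positive}). Since $\hat\Delta[m_*]$ is bounded and continuous, the same pair works for all nearby $\tau$. Finitely many pairs thus cover $[0,1]$. Let $D_0$ be the largest squared target separation among them.

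Given $a$, rescale a marginal $m_*$ that works for $\tau=1/a$. Its targets are multiplied by $\sqrt a$, and the risk of the resulting estimator at $\sqrt a\,\theta$ is $d+a^{-1}\E\,\hat\Delta[m_*](\theta+Z/\sqrt a)>d$.
\end{proof}

We next describe a family in which the superharmonicity of $m_v$ can be decided exactly. Let
\[
H_t=\frac12\int_t^\infty\phi_w\,dw,\qquad t>0 .
\]
Up to a constant, this is the harmonic prior $\|\theta\|^{2-d}$ convolved with $\phi_t$. It is bounded with bounded gradient, it is $O(\|\theta\|^{2-d})$ at infinity, and it satisfies $H_t*\phi_v=H_{t+v}$ and $\nabla^2H_t=-\phi_t$.

\begin{example}[A normal prior with harmonic tails]\label{ex:family}
For $a\ge1$ and $\kappa>0$, consider the normal variance mixture
\[
\pi_{a,\kappa}=\phi_{a-1}+\kappa H_a=(\phi_0+\kappa H_1)*\phi_{a-1}.
\]
With $t=a+v-1$ we have $\nabla^2m_v=\nabla^2\phi_t-\kappa\phi_{t+1}$. The ratio
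\[
\frac{\nabla^2\phi_t(x)}{\phi_{t+1}(x)}
=\Big(1+\frac1t\Big)^{d/2}\,\frac{\|x\|^2-dt}{t^2}\,\exp\Big\{-\frac{\|x\|^2}{2t(t+1)}\Big\}
\]
is largest at $\|x\|^2=dt+2t(t+1)$, where it equals
\[
K(t)=2\Big(1+\frac1t\Big)^{d/2+1}\exp\Big\{-1-\frac d{2(t+1)}\Big\}.
\]
Thus $m_v$ is superharmonic if and only if $\kappa\ge K(a+v-1)$. The function $K$ is strictly decreasing, since
\[
(\log K)'(t)=-\frac{d+2}{2t(t+1)}+\frac d{2(t+1)^2}<0 .
\]
\end{example}

\begin{theorem}\label{thm:sharp}
For every $d\ge3$ and $1\le v<2$, there is a mixture minimax normal variance mixture prior for which $m_v$ is not superharmonic. All of its multiple shrinkage estimators are admissible.
\end{theorem}

\begin{proof}
Choose $a$ so large that $s=a/(a+12d)>v-1$, and take $\pi_{a,\kappa}$ with $\kappa=K(a+s)$. By Example \ref{ex:family}, $m_{1+s}$ is superharmonic and $m_v$ is not. Theorem \ref{thm:suff} shows that the prior is mixture minimax. By Brown's theorem \cite{Brown1971}, a generalized Bayes estimator $\delta$ is admissible if $\delta(x)-x$ is bounded and its marginal is $O(\|x\|^{2-d})$. Every estimator (\ref{mult}) generated by this prior has both properties.
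\end{proof}

For these priors $m$ itself is not superharmonic, by Lemma \ref{lem:super}. Lemma \ref{lem:two} with $\tau=0$ then shows that $\hat\Delta[m_*]$ takes positive values for some two-target mixture. The corresponding estimator is admissible and minimax although $\sqrt{m_*}$ is not superharmonic.

\begin{example}[A point mass at each target]
The prior $\pi_{1,\kappa}=\phi_0+\kappa H_1$ has an atom at its target. Consider $\pi_{1,\kappa}(d\theta)+c\,d\theta$ with $c\ge0$. Its marginal is superharmonic exactly when $\kappa\ge K(1)$. If $\kappa<K(2)$, Theorem \ref{thm:nec} shows that it is not mixture minimax for any $c$.

If $\kappa>K(2)$, then $-\nabla^2m_2\ge\{\kappa-K(2)\}\phi_3$. Also $(\nabla^2m)^2$ is at most a multiple of $\phi_2$, so its expectation at $\theta$ is at most a multiple of $\phi_3(\theta)$. Hence (\ref{strict}) holds, and the prior is mixture minimax for all large $c$. The true threshold for $\kappa$ is therefore $K(2)$. The class covered by George's condition stops at $K(1)$, which is larger by the factor
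\[
K(1)/K(2)=(4/3)^{d/2+1}e^{-d/12}>e^{0.06\,d}.
\]
\end{example}

\section{Limits of the sufficient conditions}\label{sec:counter}

We first show that the necessary condition is not sufficient, even for a single target. The construction uses an oscillation that is much larger at variance $1$ than at variance $2$.

\begin{theorem}\label{thm:two}
For every $d\ge3$ there is a bounded spherically symmetric prior density for which $m_2$ is superharmonic and $\delta_\pi$ is not minimax.
\end{theorem}

\begin{proof}
Let $J_\omega(x)$ be the average of $\cos(\xi^\top x)$ over the sphere $\|\xi\|=\omega$. Then $|J_\omega|\le1$, $\|\nabla J_\omega\|\le\omega$ and $\nabla^2J_\omega=-\omega^2J_\omega$. Below, $\omega\ge1$ is large, and $c,C$ and the implied constants are positive and depend only on $d$. Let $h_0=-\phi_1J_\omega$ and $h_t=h_0*\phi_t$. A normal calculation gives
\[
h_1=-e^{-\omega^2/4}\phi_2J_{\omega/2},\qquad h_2=-e^{-\omega^2/3}\phi_3J_{\omega/3}.
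\]
The ratio $\nabla^2h_2/\phi_4$ is at least $c\,\omega^2e^{-\omega^2/3}$ at the origin, and it is everywhere at most $C\omega^2e^{-\omega^2/3}(1+\|x\|^2)e^{-\|x\|^2/24}$. It therefore attains its maximum $\kappa$ at a point $\theta_\omega$, where
\[
0<\kappa\le C\omega^2e^{-\omega^2/3},\qquad \|\theta_\omega\|\le C .
\]

Let $\pi$ have density $1+\epsilon(h_0+\kappa H_2)$, which is positive for small $\epsilon>0$. Then $\nabla^2m_2=\epsilon(\nabla^2h_2-\kappa\phi_4)\le0$, with equality at $\theta_\omega$. Also $m=1+\epsilon f$ with $f=h_1+\kappa H_3$, and $\E_{\theta_\omega}\nabla^2f=0$. Expanding (\ref{sure}) in $\epsilon$ for fixed $\omega$,
\[
R(\theta_\omega,\delta_\pi)-d=-\epsilon^2B(f)+o(\epsilon^2),\qquad
B(f)=\E_{\theta_\omega}\{2f\nabla^2f+\|\nabla f\|^2\}.
\]
It remains to show that $B(f)<0$ for large $\omega$.

Write $p(x)=\phi_1(x-\theta_\omega)$, $J=J_{\omega/2}$ and $h=\phi_2J$. Integration by parts gives $B(h)=\int p\,h\nabla^2h+\frac12\int h^2\nabla^2p$. Here
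\[
h\nabla^2h=J^2\phi_2\nabla^2\phi_2+\phi_2\nabla\phi_2^\top\nabla(J^2)-\tfrac14\omega^2\phi_2^2J^2 .
\]
Integrating the middle term by parts as well, we obtain
\[
B(h)=\int J^2p\,\phi_2^2\,\{P(x)-\omega^2/4\}\,dx,
\]
where $P$ is a quadratic polynomial with coefficients bounded by $C$. The factor in braces is at most $-\omega^2/8$ on a ball $\|x\|\le c\,\omega$, and the integral outside this ball is $O(e^{-c\omega^2})$. Since $J\ge1/2$ on $\|x\|\le1/\omega$, it follows that $B(h)\le-c\,\omega^{2-d}$ for large $\omega$. Finally, the bound on $\kappa$ gives
\[
B(f)=e^{-\omega^2/2}B(h)+O(\omega^4e^{-7\omega^2/12})<0 . \qedhere
\]
\end{proof}

We now show that the gain over $v=1$ in Theorem \ref{thm:suff} must vanish with the dimension. We replace part of a superharmonic prior by random atoms, dense enough to look continuous at variance $v$ but too sparse at variance $1$. This is in the spirit of the soft covering lemma of information theory \cite{Wyner,Cuff}.

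\begin{theorem}\label{thm:high}
For all sufficiently large $d$, there is a prior for which $m_v$ is superharmonic at $v=1+21\sqrt{(\log d)/d}$ and yet
\[
\sup_\theta R(\theta,\delta_\pi)\ge d+4\sqrt{d\log d}.
\]
\end{theorem}

\begin{proof}
Let $\epsilon=5\sqrt{(\log d)/d}$. By Lemma \ref{lem:super} it suffices to work with $v=e^{4\epsilon}$. Throughout, $d$ is large.

\emph{The prior.} Let $\rho=d^2$, let $\mathbf B$ be the ball $\|\theta\|\le\rho$, and let $\pi_0(\theta)=(1+\|\theta\|^2/\rho^2)^{-1/2}$. Then $-\nabla^2\pi_0\ge(d-3)\rho^{-2}\pi_0^3$. Since $\pi_0^3$ is convex in $\|\theta\|^2$ and $dv\le\rho^2$, Jensen's inequality gives
\begin{equation}\label{margin}
-\nabla^2(\pi_0*\phi_v)(x)\ge(d-3)\rho^{-2}(2+\|x\|^2/\rho^2)^{-3/2}.
\end{equation}
Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $\mathbf B$, where
\[
n=\left\lceil\Big\{\frac{\rho^2}{d(1+2\epsilon)}\Big\}^{d/2}\right\rceil .
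\]
The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $V=|\mathbf B|/n\le\{2\pi e(1+2\epsilon)\}^{d/2}$. Let the prior have density $\pi_0$ outside $\mathbf B$ and, inside $\mathbf B$, an atom of mass $V\pi_0(\xi_i)$ at each $\xi_i$.

\emph{Superharmonicity for $\|x\|>2\rho$.} For $\theta\in\mathbf B$ we have $\|x-\theta\|\ge\|x\|/2>\rho$, and hence $0\le\nabla^2\phi_v(x-\theta)\le e^{-\|x\|^2/16}$. Passing from $\pi_0$ to $\pi$ thus increases the Laplacian by at most
\[
|\mathbf B|\,e^{-\|x\|^2/16}\le\|x\|^de^{-\|x\|^2/16}\le\|x\|^{-5}.
\]
The right side of (\ref{margin}) is at least $\|x\|^{-5}$, so $\nabla^2m_v(x)\le0$ for every sample.

\emph{Superharmonicity for $\|x\|\le2\rho$.} Truncate the kernel from below by setting
\[
\psi=\max(\nabla^2\phi_v,-M),\qquad M=d\,(2\pi ve^{1-\epsilon})^{-d/2}.
\]
From $\nabla^2\phi_v(z)=v^{-1}(\|z\|^2/v-d)\phi_v(z)$ we get $|\psi|\le M$ and $\int|\psi|\le2d$. The difference $\psi-\nabla^2\phi_v$ lies between $0$ and $d\phi_v$, and it vanishes for $\|z\|^2\ge dv(1-\epsilon)$. The Chernoff bound therefore gives
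\begin{equation}\label{bias}
\int(\psi-\nabla^2\phi_v)\le d\,\Pr\{\chi^2_d\le d(1-\epsilon)\}\le d\,e^{-d\epsilon^2/4}\le d^{-5}.
\end{equation}

Let $S(x)=V\sum_i\pi_0(\xi_i)\psi(x-\xi_i)$, whose mean is $\int_{\mathbf B}\pi_0(\theta)\psi(x-\theta)\,d\theta$. Its terms are bounded by $VM\le d\,e^{-d\epsilon/2}$, and its variance is at most $V\int\psi^2\le2d\,VM$. By Bernstein's inequality,
\[
\Pr\{S(x)>\E S(x)+d^{-5}\}\le\exp\Big(-\frac{d^{-10}}{6d\,VM}\Big)\le\exp(-e^{\sqrt d}).
\]
Both $S$ and $\E S$ are Lipschitz with constant at most $|\mathbf B|\sup\|\nabla\nabla^2\phi_v\|\le e^{O(d\log d)}$. A union bound over a net with $e^{O(d^2\log d)}$ points thus shows that, with probability tending to one, $S\le\E S+2d^{-5}$ throughout $\|x\|\le2\rho$. On this event, $\nabla^2\phi_v\le\psi$, (\ref{bias}) and (\ref{margin}) give
\[
\nabla^2m_v(x)\le\nabla^2(\pi_0*\phi_v)(x)+3d^{-5}\le-d^{-4}+3d^{-5}<0 .
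\]

\emph{The risk.} Let $X\sim N_d(0,TI_d)$ with $T=d^2$, independently of the sample. The probability that $\min_i\|X-\xi_i\|^2\le d(1+\epsilon)$ is at most
\[
n\Big\{\frac{d(1+\epsilon)}{\rho^2}\Big\}^{d/2}\le2\Big(\frac{1+\epsilon}{1+2\epsilon}\Big)^{d/2}\le2e^{-d\epsilon/4}.
\]
By Markov's inequality we can fix a sample for which $m_v$ is superharmonic and the conditional probability of this event is at most $1/d$. Also $\Pr(\|X\|>\rho/2)\le4/d$. So with probability at least $1-5/d$, the squared distance from $X$ to the support of $\pi$ is at least $d(1+\epsilon)$. Hence
\[
\E Q_1(X)\ge(d-5)(1+\epsilon).
\]
By Lemma \ref{lem:super}, $\|g\|^2\le2d$, so $|\E\dv g(X)|=|\E X^\top g(X)|/T\le\sqrt2$. Average the risk over $\theta\sim N_d(0,(T-1)I_d)$, using (\ref{Q}) and the last form of (\ref{sure}). The average equals
\[
\E Q_1(X)+\E\dv g(X)\ge(d-5)(1+\epsilon)-\sqrt2\ge d+4\sqrt{d\log d}. \qedhere
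\]
\end{proof}

\section{Concluding remarks}

Minimaxity for arbitrary targets is tied to superharmonicity of the marginal, but at a variance between the sampling variance and its double. Doubling gives the sharp necessary condition. That condition is close to sufficient when the prior is flattened by a wide normal factor or by a uniform component. It also shows that a proper prior must be adjusted to its targets, as in \cite{BSG}.

Neither implication in (\ref{chain}) can be reversed. By Theorems \ref{thm:sharp} and \ref{thm:two}, there is in fact no $v$ for which superharmonicity of $m_v$ is equivalent to mixture minimaxity over all priors. We have not found an equivalent condition of another form.

A quantitative question also remains. Let $v_d$ be the supremum of those $v$ for which superharmonicity of $m_v$ implies minimaxity for every prior on $\R^d$. Theorems \ref{thm:suff} and \ref{thm:high} give
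\[
\frac1{12d+1}\le v_d-1\le21\sqrt{\frac{\log d}d},
\]
the upper bound holding for large $d$. Stein's value $v=1$ is thus not optimal in any dimension $d\ge3$, although it is the best value that serves in all dimensions at once. We have not determined the exact order of $v_d-1$. Nor do we know whether some fixed $v>1$ suffices in all dimensions for spherically symmetric components.

\end{document}
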